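# A Short Proof of the Mean ODE Limit for Adaptive Filters with Constant Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner and Shwartz proved that the interpolated iterates of the algorithm $X^\varepsilon_{n+1}=X^\varepsilon_n-\varepsilon Y_n(Y_n'X^\varepsilon_n-\psi_n)$ converge weakly, as $\varepsilon\to0$, to the solution of the mean differential equation. Their assumptions are that $Y_nY_n'$ and $Y_n\psi_n$ are uniformly integrable, that their moving averages (conditioned on the past, or not) converge in probability to constants, and that the initial conditions converge in distribution. We give a short, elementary proof under the same assumptions. The squared error is expanded up to its first exit from a small ball, the time index of the noise is shifted, and one expectation is taken. The same estimate gives the large time limit when the iterates are tight, and the ODE limit for the algorithm projected onto a compact convex set and started at a fixed point.

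## 1. Introduction.

We are concerned with the adaptive filter

$$X^\varepsilon_{n+1}=X^\varepsilon_n-\varepsilon Y_n(Y_n'X^\varepsilon_n-\psi_n),\qquad X_n^\varepsilon,\,Y_n\in R^r,\quad \psi_n\in R^1, \tag{1.1}$$

and with its interpolation

$$x^\varepsilon(t)=X^\varepsilon_n\quad\text{for } n\varepsilon\le t<n\varepsilon+\varepsilon. \tag{1.2}$$

The main theorem of Kushner and Shwartz [1, Theorem 1] identifies the limit of $x^\varepsilon(\cdot)$ as $\varepsilon\to0$, assuming only uniform integrability and a weak averaging property of the data. Our purpose is to prove that theorem by a direct calculation. We need no compactness in path space, martingale problem, law of large numbers or Gronwall inequality.

The idea is that the error moves slowly. Its square is bounded, up to a negligible term, by a sum of products of the error and the noise. This sum hardly changes when the noise is advanced by one time step. So the noise can be replaced by its moving average, which is the quantity that the hypothesis controls.

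Section 2 fixes the notation. The theorem is stated and proved in Section 3, where earlier work is also discussed. Sections 4 and 5, which are not needed for the main proof, apply the same estimate to large times and to a projected algorithm. The results of [1] on normalized errors are not treated.

## 2. Notation and Standard Facts.

**Notation.** A prime denotes transpose. For matrices, $\langle A,C\rangle=\operatorname{tr}A'C$ and $|A|^2=\langle A,A\rangle$. The arrow $\Rightarrow$ denotes weak convergence; for processes, it refers to the Skorohod space $D^r[0,\infty)$. As in [1], $E_n$ is expectation given $\{X_0^\varepsilon,Y_j,\psi_j,\ j<n\}$. We write $\mathcal F_n$ for the $\sigma$-algebra generated by $\{Y_j,\psi_j,\ j<n\}$ alone.

**Uniform integrability.** Averages and conditional expectations of the members of a uniformly integrable family are again uniformly integrable. For such a family, convergence in probability implies convergence in $L^1$. If $a_n\ge0$ are uniformly integrable and $0\le\eta_\varepsilon\le1$, then

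$$\eta_\varepsilon\xrightarrow{P}0\quad\text{implies}\quad\sup_nE\,a_n\eta_\varepsilon\to0, \tag{2.1}$$

because $Ea_n\eta_\varepsilon\le cE\eta_\varepsilon+E[a_n;\,a_n>c]$ for every $c>0$.

## 3. Convergence to the Mean ODE.

**Theorem 1** (Kushner and Shwartz). *Let $X_0^\varepsilon\Rightarrow x_0$, and suppose that*

$$\{Y_nY_n',\ Y_n\psi_n\}\ \text{is uniformly integrable.} \tag{3.1}$$

*Suppose also that, for a constant matrix $R$ and vector $B$, one of the following holds as $n,N\to\infty$:*

$$\frac1N\sum_{j=n}^{n+N}Y_jY_j'\xrightarrow{P}R,\qquad\frac1N\sum_{j=n}^{n+N}Y_j\psi_j\xrightarrow{P}B; \tag{3.2i}$$

$$\frac1N\sum_{j=n}^{n+N}E_nY_jY_j'\xrightarrow{P}R,\qquad\frac1N\sum_{j=n}^{n+N}E_nY_j\psi_j\xrightarrow{P}B. \tag{3.2ii}$$

*Let $x(\cdot\,;v)$ be the solution of*

$$\dot x=-Rx+B,\qquad x(0)=v. \tag{3.3}$$

*Then, for each $T<\infty$,*

$$\sup_{t\le T}|x^\varepsilon(t)-x(t;X_0^\varepsilon)|\xrightarrow{P}0, \tag{3.4}$$

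*and $x^\varepsilon(\cdot)\Rightarrow x(\cdot\,;x_0)$.*

**Remark.** The limit $x_0$ can be random, and $X_0^\varepsilon$ can depend on the data in any way.

We know of two earlier routes to this kind of result. The first is that of [1], developed in [2, Chapter 8]. One truncates the dynamics, proves tightness, passes to a subsequence, identifies its limit by block averaging and a martingale problem, and removes the truncation.

The second route starts from convergence of unconditioned averages of the data and transfers it to the iterates. See [3], [4] for adaptive algorithms, and [5], [6] for the underlying matrix products. To cover (3.2ii) in this way, one must first derive a law of large numbers from the conditional hypothesis, for instance by a martingale decomposition and truncation of the type used in [7]. That law must then be made uniform in $t$ and carried through the recursion. In the proof below, a single stopped sum replaces all three steps.

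The devices that we use are known. Expanding a squared distance and shifting the noise index against slowly moving iterates is the method of Duchi, Agarwal, Johansson and Jordan [8]. They use it to bound optimization error on a compact set, under mixing and second moment conditions. Averaging over shifts goes back to van der Corput, and is related to the perturbed Liapunov functions of [1, Section 4]. The stopping time is used as in Kolmogorov's inequality. Our contribution is to combine these so that (3.1) and (3.2) suffice.

**Proof.** Collect the noise in the $r\times(r+1)$ matrix $D_n$, and define

$$D_n=[\,R-Y_nY_n',\ \ Y_n\psi_n-B\,],\qquad a_n=1+|D_n|,\qquad\bar D_n=\frac1{N+1}\sum_{k=0}^ND_{n+k}.$$

By (3.1), the convergence in (3.2i) or (3.2ii) holds in $L^1$. Conditioning on $\mathcal F_n$ does not increase the $L^1$ norm, so in either case

$$\rho_N:=\limsup_{n\to\infty}E\,\big|E[\bar D_n\mid\mathcal F_n]\big|\to0\quad\text{as }N\to\infty. \tag{3.5}$$

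Until Step 4, let $X_0^\varepsilon=v$ be nonrandom and write $x(t)=x(t;v)$. Fix $T\ge1$, $0<\delta<1$ and $N\ge1$. For $\varepsilon\le 1$, set $m=\lceil T/\varepsilon\rceil$ and

$$L=\varepsilon\sum_{n<m+N}a_n,\qquad\mu=\varepsilon\max_{n<m+N}a_n.$$

Note that $L\ge1$. The letter $K$ stands for various constants depending only on $T,v,R,B$.

*Step 1. Expand the square.* Let $e_n=X_n^\varepsilon-x(n\varepsilon)$, and let $z_n\in R^{r+1}$ be $x(n\varepsilon)$ with a last coordinate $1$ appended. By (1.1) and (3.3), for $n<m$,

$$e_{n+1}-e_n=-\varepsilon Y_nY_n'e_n+\varepsilon D_nz_n+O(\varepsilon^2),$$

where the last term is at most $K\varepsilon^2$ in norm. Let $\tau$ be the first $n$ such that $|e_n|\ge\delta$ or $n=m$. Since $|Y_nY_n'|\le Ka_n$ and $e_n'Y_nY_n'e_n\ge0$, we have for $n<\tau$

$$|e_{n+1}-e_n|\le K\varepsilon a_n,\qquad|e_{n+1}|^2-|e_n|^2\le2\varepsilon\,e_n'D_nz_n+K\varepsilon^2a_n^2. \tag{3.6}$$

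Define

$$h_n=1_{\{n<\tau\}}\,e_nz_n',\qquad S_k=2\varepsilon\sum_{n<m}\langle h_n,D_{n+k}\rangle.$$

The matrix $h_n$ is $\mathcal F_n$-measurable, $|h_n|\le K$, and $h_0=h_m=0$. Summing (3.6) over $n<\tau$ gives

$$|e_\tau|^2\le S_0+K\mu L. \tag{3.7}$$

*Step 2. Shift the noise.* By (3.6) and $|z_{n+1}-z_n|\le K\varepsilon$, each increment of $h_n$ is at most $K\varepsilon a_n$, except for the one at which it drops to zero, which is at most $K$. Hence $\sum_{n<m}|h_{n+1}-h_n|\le KL$. Since $h_0=h_m=0$, for $0\le k<N$,

$$|S_k-S_{k+1}|=2\varepsilon\Big|\sum_{n<m}\langle h_{n+1}-h_n,\,D_{n+k+1}\rangle\Big|\le K\mu L.$$

Thus (3.7) gives $|e_\tau|^2\le\bar S+KN\mu L$, where

$$\bar S=\frac{S_0+\dots+S_N}{N+1}=2\varepsilon\sum_{n<m}\langle h_n,\bar D_n\rangle.$$

Also $|\bar S|\le KL$ and $L\ge1$, so that $1\le\bar S+KL$. Taking the better of these two bounds,

$$\min(1,|e_\tau|^2)\le\bar S+KL\min(1,N\mu). \tag{3.8}$$

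*Step 3. Take the expectation.* We can condition the $n$th term of $\bar S$ on $\mathcal F_n$, and so (3.8) yields

$$\delta^2P\Big\{\max_{n\le m}|e_n|\ge\delta\Big\}\le K\varepsilon\sum_{n<m}E\big|E[\bar D_n\mid\mathcal F_n]\big|+K\varepsilon(m+N)\sup_nE\big[a_n\min(1,N\mu)\big]. \tag{3.9}$$

Let $\varepsilon\to0$ with $N$ fixed. Then $\varepsilon m$ and $\varepsilon(m+N)$ tend to $T$, and the first term on the right has upper limit at most $K\rho_N$. For $\eta>0$, uniform integrability gives

$$P\{\mu>\eta\}\le\sum_{n<m+N}P\{a_n>\eta/\varepsilon\}\le\frac{\varepsilon(m+N)}{\eta}\,\sup_nE[a_n;\,a_n>\eta/\varepsilon]\to0.$$

So the second term tends to zero by (2.1). Now let $N\to\infty$ and use (3.5), to get $\max_{n\le m}|e_n|\xrightarrow{P}0$. Since $x(\cdot)$ is uniformly continuous on $[0,T]$, (3.4) holds for nonrandom $v$.

*Step 4. General initial conditions.* Let $d^\varepsilon(v)$ denote the left side of (3.4) when the initial condition is $v$. For each realization of the data, both $x^\varepsilon(t)$ and $x(t;v)$ are affine in $v$. Hence, if $u_0=0$ and $u_1,\dots,u_r$ are the coordinate vectors,

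$$d^\varepsilon(v)\le\Big(1+\sum_{i=1}^r|v_i|\Big)\sum_{i=0}^rd^\varepsilon(u_i)\qquad\text{for all }v\in R^r.$$

The last sum tends to zero in probability, and $X_0^\varepsilon$ is bounded in probability as $\varepsilon\to0$. This proves (3.4). Finally, $x(\cdot\,;X_0^\varepsilon)\Rightarrow x(\cdot\,;x_0)$ by the continuous mapping theorem, so (3.4) implies $x^\varepsilon(\cdot)\Rightarrow x(\cdot\,;x_0)$. Q.E.D.

## 4. Large Times.

The estimate (3.9) does not depend on when the algorithm is started. Combined with the restarting argument of [1], this gives Theorem 2 of that paper.

**Theorem 2.** *Assume (3.1) and either (3.2i) or (3.2ii), and let $\{X_j^\varepsilon:\varepsilon>0,\ j\ge0\}$ be tight. Let $t_\varepsilon\to\infty$ be nonrandom. Then every sequence $\varepsilon\to0$ has a subsequence along which $x^\varepsilon(t_\varepsilon+\cdot)$ converges weakly to a solution of $\dot x=-Rx+B$. If $R$ is positive definite, then $x^\varepsilon(t_\varepsilon+\cdot)$ converges weakly to the constant $\theta=R^{-1}B$.*

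**Proof.** Let $s_\varepsilon\ge0$ be nonrandom and put $n_\varepsilon=\lfloor s_\varepsilon/\varepsilon\rfloor$. Repeat Steps 1–4 with $D_{n_\varepsilon+n}$ and $\mathcal F_{n_\varepsilon+n}$ in place of $D_n$ and $\mathcal F_n$. The uniform integrability bounds are unchanged. The first term on the right of (3.9) still has upper limit at most $K\rho_N$, since it involves $m\to\infty$ consecutive terms of a bounded sequence whose upper limit is $\rho_N$. Step 4 allows the initial condition $X^\varepsilon_{n_\varepsilon}=x^\varepsilon(s_\varepsilon)$.

Since $0\le s_\varepsilon-\varepsilon n_\varepsilon<\varepsilon$, and $|\dot x(t;v)|$ is at most a constant times $1+|v|$ on bounded time intervals, we obtain for each $T$

$$\sup_{t\le T}\big|x^\varepsilon(s_\varepsilon+t)-x\big(t;x^\varepsilon(s_\varepsilon)\big)\big|\xrightarrow{P}0. \tag{4.1}$$

For the first assertion, take $s_\varepsilon=t_\varepsilon$ and a subsequence along which $x^\varepsilon(t_\varepsilon)$ converges in distribution.

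For the second, choose $\lambda>0$ with $v'Rv\ge\lambda|v|^2$ for all $v$. Then $|x(t;v)-\theta|\le e^{-\lambda t}|v-\theta|$. Fix $s>0$, and apply (4.1) on $[0,s+T]$ with $s_\varepsilon=t_\varepsilon-s$. Up to a term which tends to zero in probability,

$$\sup_{t\le T}|x^\varepsilon(t_\varepsilon+t)-\theta|\le e^{-\lambda s}\,|x^\varepsilon(t_\varepsilon-s)-\theta|.$$

By tightness, the right side tends to zero in probability as $s\to\infty$, uniformly in $\varepsilon$. Q.E.D.

## 5. The Projected Algorithm.

Steps 2 and 3 use the recursion only through the inequalities (3.6), and these survive a projection. Let $H\subset R^r$ be compact and convex, let $\Pi_H$ be the nearest point map onto $H$, and consider

$$X^\varepsilon_{n+1}=\Pi_H\big[X_n^\varepsilon-\varepsilon Y_n(Y_n'X_n^\varepsilon-\psi_n)\big],\qquad X_0^\varepsilon=x_0\in H, \tag{5.1}$$

with $x_0$ nonrandom. For $x\in H$, put $\pi(x,h)=\lim_{\Delta\downarrow0}[\Pi_H(x+\Delta h)-x]/\Delta$. We quote one fact, from [9]: if $f$ is Lipschitz, there is a unique absolutely continuous path in $H$ which starts at $x_0$ and satisfies $\dot x=\pi(x,f(x))$ almost everywhere. When $H$ is a box, the next theorem is the first assertion of [1, Theorem 5].

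**Theorem 3.** *Assume (3.1) and either (3.2i) or (3.2ii). Let $x^\varepsilon(\cdot)$ interpolate (5.1) as in (1.2), and let $x(\cdot)$ solve $\dot x=\pi(x,-Rx+B)$, $x(0)=x_0$. Then $\sup_{t\le T}|x^\varepsilon(t)-x(t)|\xrightarrow{P}0$ for each $T<\infty$.*

**Proof.** The map $\Pi_H$ is nonexpansive, and $(w-\Pi_Hw)'(y-\Pi_Hw)\le0$ for $y\in H$. It follows from the definition of $\pi$ that $|\pi(x,h)|\le|h|$, and that $(h-\pi(x,h))'(y-x)\le0$ for $y\in H$. Thus $x(\cdot)$ is Lipschitz and $\dot x=-Rx+B-\nu(t)$, where $\nu(\cdot)$ is bounded and $\nu(t)'(y-x(t))\le0$ for all $y\in H$ and almost all $t$.

Define $e_n$, $z_n$ and $\tau$ as in Step 1, using this $x(\cdot)$, and allow $K$ to depend on $H$. The first inequality in (3.6) holds because $|X^\varepsilon_{n+1}-X^\varepsilon_n|\le K\varepsilon a_n$ and $x(\cdot)$ is Lipschitz. Since $\Pi_H$ fixes $x(n\varepsilon+\varepsilon)$,

$$|e_{n+1}|\le\Big|e_n-\varepsilon Y_nY_n'e_n+\varepsilon D_nz_n+\int_{n\varepsilon}^{n\varepsilon+\varepsilon}\nu(t)\,dt+O(\varepsilon^2)\Big|.$$

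For almost all $t$ in the range of integration,

$$\nu(t)'e_n=\nu(t)'\big(X_n^\varepsilon-x(t)\big)+\nu(t)'\big(x(t)-x(n\varepsilon)\big)\le K\varepsilon.$$

Squaring the bound on $|e_{n+1}|$ therefore gives the second inequality in (3.6). The rest of Step 1, and Steps 2 and 3, apply without change. Q.E.D.
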